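# ABSOLUTELY CONTINUOUS KERNELS WHOSE MONOTONE TRANSITION RULES NEVER COALESCE

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary 60J05, 65C05; Secondary 60E15, 54E52.

Keywords: Fill's algorithm, coupling from the past, monotone transition rule, realizable monotonicity, multigamma coupler, Bell inequality.

**Abstract**

Machida (2002) gave an absolutely continuous kernel on $[0,1]$ for which Fill's algorithm fails under one monotone transition rule and succeeds under another, whose trajectories coalesce. We ask whether a monotone rule can always be exchanged for a coalescing monotone rule when the kernel density is continuous and positive. On $[0,1]$ it can. On $[0,1]^d$ with $d\ge2$ it generically cannot. Fix a continuous positive stationary density, and give the uniform norm to the continuous kernel densities that preserve it and admit a monotone rule. For a dense $G_\delta$ set of them, no monotone rule for any power of the kernel coalesces with positive probability. For these uniformly ergodic chains monotone coupling from the past never terminates, while Fill's algorithm with a gamma coupling is exact. The proof rests on a Bell-type inequality.

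## 1 Introduction

### 1.1 The choice of a monotone transition rule

Let $K$ be a Markov kernel on a partially ordered space $\mathcal X$ with least element $\hat0$ and greatest element $\hat1$. A *monotone rule* for $K$ is a jointly measurable map $\phi(x,u)$, weakly increasing in $x$, together with a random element $U$ such that $\phi(x,U)$ has law $K(x,\cdot)$ for every $x$. We often omit $U$. The composition of $m$ independent copies of $\phi$, called its *$m$-fold iterate*, is a monotone rule for $K^m$. Monotone coupling from the past (CFTP) [11] stops when such a composition *coalesces*, that is, takes the same value at $\hat0$ and $\hat1$.

A monotone rule also supplies the upward kernels

$$M_{x,y}(x',\cdot)=P(\phi(y)\in\cdot\mid\phi(x)=x'),\qquad x\le y, \tag{1.1}$$

used in Fill's algorithm [2, 4]. Suppose that $K$ has density $k$ and stationary density $\pi$. Machida [8, Theorem 1.2] proved that, under three regularity conditions, the algorithm with $t$ steps is exact and succeeds with probability $k^t(\hat1,\hat0)/\pi(\hat0)$. On a cube his conditions (R1) and (R2) hold whenever $k$ and $\pi$ are continuous and positive. The third then reads as follows.

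**(R3)** For every sequence of neighborhoods $G_n$ of $\hat0$ with diameters tending to zero,
$$\operatorname*{ess\,sup}_{x'\in G_n}\,|M_{x,y}(x',G_n)-M_{x,y}(\hat0,\{\hat0\})|\to0 .$$

In the example of [8, Section 1.2], the inverse probability transform violates (R3) and the algorithm returns the wrong distribution. Machida repairs it with a second monotone rule, the multigamma coupler of Murdoch and Green [10], which is a constant map with positive probability. We ask whether such a repair is always available. *If a kernel has a continuous positive density and some monotone rule, does it have a monotone rule that coalesces?*

Earlier results suggest that it should. On a finite space with $\hat0$ and $\hat1$, the iterates of every monotone rule for an irreducible chain eventually coalesce, although non-monotone rules can fail to do so (Grimmett and Holmes [6]). On general spaces, Foss and Tweedie [5] showed that uniform ergodicity yields a coalescing rule for some power of $K$, with no monotonicity required of the rule. Wilson [13] constructed monotone rules with discrete range for shift families on the line. Fill and Machida [3] found a different obstruction: a stochastically monotone kernel may have no monotone rule at all. In our question a monotone rule is given.

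Except in Section 1.2, let $\mathcal X=[0,1]^d$ with the coordinatewise order and Lebesgue measure. Write $x\ll y$ if $x_i<y_i$ for every $i$. For a continuous probability density $\pi>0$, let $\mathcal R(\pi)$ be the set of continuous kernel densities that preserve $\pi$ and admit a monotone rule. It contains $k(x,y)=\pi(y)$, and Lemma 2.1 shows that it is complete in the uniform norm $\|\cdot\|$.

**Theorem 1.1.** *Let $d\ge2$, and let $\pi$ be a continuous positive probability density on $[0,1]^d$. There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal R(\pi)$, consisting of positive densities, with the following property. If $k\in\mathcal G$, $m\ge1$, and $\psi$ is any monotone rule for $K^m$, then almost surely*
$$\psi(x)\ll\psi(y)\quad\text{for all }x\ll y .$$

The rule $\psi$ need not be an iterate, so grouping steps into blocks does not help. Thus the theorem of Foss and Tweedie has no analogue for monotone rules.

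**Corollary 1.2.** *Let $d\geq 2$ and $k\in\mathcal G$.*

*(a) Monotone CFTP almost surely never stops, whichever monotone rule for $K$ or for a power of $K$ is used.*

*(b) For every monotone rule for $K$ and every $x\ll y$, every version of (1.1) violates (R3).*

*(c) There is a monotone gamma coupling satisfying (R3). With it Fill's algorithm is exact, and succeeds at $t=1$ with probability $k(\hat1,\hat0)/\pi(\hat0)$. This probability is arbitrarily close to $1$ for suitable $k\in\mathcal G$.*

Section 1.2 gives an explicit example for another order. In Section 2 we show that a small oscillation in the density can force every monotone rule to separate points with high probability. Sections 3.1 and 3.2 prove the theorem and the corollary. Section 3.3 shows that $d\ge2$ is necessary: on $[0,1]$ a single monotone rule coalesces optimally on all intervals at once.

### 1.2 An explicit example

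Order the real symmetric $2\times2$ matrices by declaring $x\le y$ when $y-x$ is positive semidefinite, and let $\mathcal X=\{x:0\le x\le I\}$. For small $\varepsilon>0$ and $\xi$ uniform on $\mathcal X$, put
$$\phi(x,\xi)=\xi+\Lambda(\xi)x,\qquad \Lambda(\xi)=\varepsilon\det(\xi)\det(I-\xi).$$
Since $\Lambda(\xi)I\le I-\xi$, this is a monotone rule on $\mathcal X$. Extend $\Lambda$ by zero outside $\mathcal X$. Then $\xi\mapsto\phi(x,\xi)$ is a small Lipschitz perturbation of the identity that fixes the complement of $\mathcal X$, so it maps $\mathcal X$ bijectively onto itself. With respect to the uniform distribution the kernel density is
$$k(x,\phi(x,\xi))=\bigl(1+D\Lambda(\xi)[x]\bigr)^{-1},$$
which is real analytic and equals $1+O(\varepsilon)$.

**Proposition 1.3.** *For this kernel, every $m\geq1$, and every monotone rule $\psi$ for $K^m$, the matrix $\psi(I)-\psi(0)$ is almost surely positive definite.*

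*Proof.* The $m$-fold iterate of $\phi$ has the form $x\mapsto\Xi+Lx$, with a scalar $L$ that is almost surely positive. Consider the rank-one matrices
$$v_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad v_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad v_3,v_4=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}.$$
Any three are linearly independent, and $v_1+v_2=v_3+v_4$. We work with interior points of $\mathcal X$ having rational entries.

For $t>0$ the increment $\Delta_i(x,t)=\psi(x+tv_i)-\psi(x)$ is positive semidefinite with mean $tE[L]v_i$. It therefore annihilates the kernel of $v_i$ almost surely, and so is a multiple of $v_i$. For $j\ne i$,
$$\Delta_i(x+sv_j,t)-\Delta_i(x,t)=\Delta_j(x+tv_i,s)-\Delta_j(x,s)\in\mathbb Rv_i\cap\mathbb Rv_j=\{0\}.$$
The three directions $v_j$ form a rational basis and the interior of $\mathcal X$ is convex. Hence $\Delta_i(x,t)$ does not depend on $x$. Being additive in $t$, it equals $L_itv_i$. The relation among the $v_i$ forces all four $L_i$ to have a common value $L'$, so $\psi(x)=\Xi'+L'x$ at rational interior points.

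For rational $s\in(0,1)$ and integers $p\ge1$ we now have
$$E(\operatorname{tr}\Xi'+2sL')^p=E(\operatorname{tr}\Xi+2sL)^p.$$
Comparing leading coefficients shows that the bounded variables $L'$ and $L$ have the same law. Finally, $\psi(I)-\psi(0)\ge\psi(\frac34I)-\psi(\frac14I)=L'I/2$. □

The parallelogram argument is modeled on Zeeman's theorem on causal automorphisms [14]. It needs more extreme rays than dimensions, so the coordinatewise order requires a different mechanism.

## 2 Monotone rules and their properties

We return to $\mathcal X=[0,1]^d$, and assume $d\ge2$ in Sections 2.2–2.4. Let $\langle u\rangle$ be the distance from $u\in\mathbb R$ to $\mathbb Z$. Put $e(u)=\exp(2\pi\sqrt{-1}\,u)$; this is the only place where $\pi$ denotes a number. Note that $|e(u)-e(v)|\le7\langle u-v\rangle$.

### 2.1 Limits of monotone rules

Let $D$ be the set of points of $\mathcal X$ with dyadic rational coordinates.

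**Lemma 2.1.** *Let $K$ have a continuous density. Let $\phi^n$ be random increasing maps such that the law of $\phi^n(x)$ converges weakly to $K(x,\cdot)$ for every $x\in D$. Then $K$ has a monotone rule $\phi$ such that, along a subsequence, $(\phi^n(x))_{x\in D}$ converges in law to $(\phi(x))_{x\in D}$.*

*Proof.* The increasing maps $D\to\mathcal X$ form a compact metrizable space in the product topology. Let $U$ be a subsequential limit in law, and define, coordinatewise,
$$\phi(x,U)=\inf\{U(q):q\in D,\ q\ge x\}.$$
This map is jointly measurable, is increasing, and extends $U$. If $q_n$ is obtained by rounding $x$ up to the grid $2^{-n}\mathbb Z^d$, then $U(q_n)\downarrow\phi(x,U)$. By continuity of the density, $\phi(x,U)$ has law $K(x,\cdot)$. □

For $a,b\in D$ the event that a map has the same $i$th coordinate at $a$ and $b$ is closed. Along the subsequence we therefore have
$$P(\phi_i(a)=\phi_i(b))\ge\limsup_n P(\phi^n_i(a)=\phi^n_i(b)). \tag{2.1}$$

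### 2.2 A Bell-type inequality

Let $Q=a+[0,\ell]^d$ be a cube in $\mathcal X$, and put $x(s,t)=a+\ell(s,t,0,\dots,0)$ for $s,t\in[0,1]$. We call a monotone rule $\phi$ *$\delta$-locked on $Q$* if the following two conditions hold.

**(L1)** For $i=1,2$ and $x\in Q$, the coordinate $\phi_i(x,U)$ depends on $x$ only through $x_i$.

**(L2)** There are a number $h>0$, a finite set $J$ of positive integers, real numbers $(\eta_j)_{j\in J}$, and random variables $\Theta\in\mathbb R$ and $\mathbf j\in J$ such that, with probability at least $1-\delta$, for all $s,t\in[0,1]$,
$$\bigl|e(\phi_1(x(s,t))/h)-e(\Theta+\mathbf js)\bigr|\le\delta,\qquad \bigl|e(\phi_2(x(s,t))/h)-e(\Theta+\eta_{\mathbf j}+\mathbf jt)\bigr|\le\delta .$$

In words, the two coordinates rotate modulo $h$ at a common random frequency, and that frequency determines their relative phase. One locked rule constrains all other monotone rules for the same kernel.

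**Proposition 2.2.** *Suppose that $K$ has a monotone rule $\phi$ that is $\delta$-locked on $Q$. Then every monotone rule $\psi$ for $K$ satisfies*
$$P(\psi_1\text{ is constant on }Q)\le4\delta .$$

*Proof.* For $\alpha,\beta\in L^2[0,1]$, with Fourier coefficients $\hat\alpha(j)=\int_0^1\alpha(s)e(-js)\,ds$, set
$$B(\alpha,\beta)=\sum_{j\in J}e(-\eta_j)\,\overline{\hat\alpha(j)}\,\hat\beta(j).$$
The inequalities of Cauchy–Schwarz and Bessel give $|B(\alpha,\beta)|\le\|\alpha\|_2\|\beta\|_2$. Let $B_\psi$ be the value of $B$ at
$$\alpha(s)=e(\psi_1(x(s,0))/h),\qquad\beta(t)=e(\psi_2(x(0,t))/h).$$
Then $|B_\psi|\le1$.

By (L1), the ordered variables $\psi_1(x(s,0))\le\psi_1(x(s,t))$ have the same law. For each $(s,t)$ they are therefore equal almost surely. Likewise $\psi_2(x(0,t))=\psi_2(x(s,t))$ almost surely. Fubini's theorem gives
$$EB_\psi=\sum_{j\in J}\int_0^1\!\!\int_0^1 e\bigl(j(s-t)-\eta_j\bigr)\int e\Bigl(\frac{y_2-y_1}{h}\Bigr)K(x(s,t),dy)\,ds\,dt .$$
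The right side does not depend on the rule, so $EB_\psi=EB_\phi$.

The value of $B$ at $\alpha(s)=e(\Theta+\mathbf js)$ and $\beta(t)=e(\Theta+\eta_{\mathbf j}+\mathbf jt)$ is $1$. Hence $|B_\phi-1|\le2\delta$ on the event in (L2), and $|EB_\phi-1|\le4\delta$. If $\psi_1$ is constant on $Q$, then $B_\psi=0$ because $0\notin J$. Thus
$$1-4\delta\le|EB_\psi|\le P(\psi_1\text{ is not constant on }Q).\qquad\square$$

**Remark 2.3.** Monotonicity forces $\psi_1$ and $\psi_2$ to act as two parties who share randomness but see only their own inputs. In this sense $|B|\le1$ is an inequality of the kind introduced by Bell [1]. The idea that a nearly extremal correlation constrains all of its realizations is borrowed from self-testing [9]. Linear inequalities valid for all monotone maps were used in [3] to exclude the existence of a monotone rule.

### 2.3 A small perturbation of the density

We next introduce rotating phases while barely changing the density. The first lemma is an application of Weyl's differencing argument [12].

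**Lemma 2.4.** *Let $0<\rho<1/2$, $\varepsilon>0$, and let $p$ be a positive integer. There are a finite set $J$ of positive integers congruent to $1$ modulo $p$, real numbers $(\eta_j)_{j\in J}$, and a smooth probability density $g$ on $\mathbb R/\mathbb Z$ supported in $\{v:\langle v\rangle\le\rho\}$, such that*
$$\Bigl|\frac1{|J|}\sum_{j\in J}g(v-\eta_j-ju)-1\Bigr|\le\varepsilon\qquad\text{for all }u,v\in\mathbb R. \tag{2.2}$$

*Proof.* Fix any such $g$. Take $J=\{1+np:1\le n\le N\}$ and $\eta_{1+np}=\sqrt2\,n^2$. The left side of (2.2) is at most
$$\sum_{r\ne0}|\hat g(r)|\,\sup_w\Bigl|\frac1N\sum_{n=1}^Ne(r\sqrt2\,n^2+wn)\Bigr| .$$
For irrational $\gamma$, expanding the square and summing geometric series gives
$$\Bigl|\sum_{n=1}^Ne(\gamma n^2+wn)\Bigr|^2\le N+2\sum_{b=1}^{N-1}\min\Bigl(N,\frac1{2\langle2\gamma b\rangle}\Bigr).$$
This bound is independent of $w$, and is $o(N^2)$ because $(2\gamma b)_{b\ge1}$ is equidistributed modulo $1$. Since $\sum_r|\hat g(r)|<\infty$, dominated convergence gives (2.2) for large $N$. □

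We also need a monotone smoothing. For $0<h\le1/2$, let $f$ be the symmetric triangular density on $[-h^2,h^2]$, and put
$$S(z,w)=f(w-z)+f(w+z)+f(2-w-z),\qquad z,w\in[0,1].$$
This is a continuous symmetric kernel density that vanishes when $|z-w|\ge h^2$. It is stochastically monotone, since
$$\partial_z\int_0^wS(z,v)\,dv=f(w+z)+f(2-w-z)-f(w-z)\le0 .$$
Indeed, at most one of the first two terms is nonzero, and neither exceeds $f(w-z)$. Its inverse probability transform $s_h(z,W)$ is therefore increasing in $z$, and lies within $h^2$ of $z$.

**The perturbation.** Let $\phi(x,U)$ be a monotone rule whose kernel has a continuous density $k$. Fix $(J,\eta,g)$ from Lemma 2.4, a number $\lambda>0$, and a smooth $\chi:[0,1]\to[0,1]$ with $\chi(0)=\chi(1)=0$. Let $h$ be the reciprocal of a large integer.

Independently of $U$ and of each other, draw $\mathbf j$ uniformly from $J$, draw $\zeta$ from $g$, and draw $\theta,W_1,W_2$ uniformly from $(0,1)$. Put $\omega_1=\theta$, and let $\omega_2$ be the fractional part of $\theta+\eta_{\mathbf j}+\zeta$. For $i=1,2$, obtain $\phi^h_i(x)$ from $\phi_i(x)$ by three successive operations.

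1. *Rounding.* Send $y\in[nh,(n+1)h)$ to $h(n+\omega_i)$, the last interval being closed.
2. *Drift.* Send $y$ to $y+h\lambda\mathbf jx_i\chi(y)$.
3. *Smoothing.* Send $z$ to $s_h(z,W_i)$.

Leave the other coordinates unchanged. The three displacements sum to at most $(2+\lambda\max J)h$. If $\chi=1$ at both rounded values, then
$$\bigl\langle\phi^h_1(x)/h-\theta-\lambda\mathbf jx_1\bigr\rangle\le h,\qquad\bigl\langle\phi^h_2(x)/h-\theta-\eta_{\mathbf j}-\lambda\mathbf jx_2\bigr\rangle\le h+\rho. \tag{2.3}$$

**Lemma 2.5.** *For all sufficiently small $h$, $\phi^h$ is a monotone rule whose kernel has a continuous density $k_h$ with $\|k_h-k\|\le2\varepsilon\|k\|$.*

*Proof.* For small $h$ the drift is an increasing diffeomorphism of $[0,1]$, and it is also increasing in $x_i$. Rounding and smoothing are increasing, so $\phi^h$ is monotone.

Condition on $\mathbf j=j$. After rounding, the density is
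$$\bar k(x,y)\,g\bigl((y_2-y_1)/h-\eta_j\bigr),$$
where $\bar k(x,y)$ averages $k(x,\cdot)$, in the first two coordinates, over the grid square containing $(y_1,y_2)$. If the drift sends $y_i$ to $z_i$, then
$$y_i=z_i-h\lambda jx_i\chi(z_i)+O(h^2),\qquad dy_i/dz_i=1+O(h).$$
Since $k$ and $g$ are uniformly continuous, the density after the drift is
$$k(x,z)\,g\bigl((z_2-z_1)/h-\eta_j-ju\bigr)+o(1),\qquad u=\lambda\bigl(x_2\chi(z_2)-x_1\chi(z_1)\bigr),$$
uniformly in $x,z,j$. The number $u$ does not depend on $j$. By (2.2), the average over $j$ is within $\varepsilon\|k\|+o(1)$ of $k(x,z)$. Because $S$ is symmetric, smoothing replaces this density by a weighted average of its values within distance $h^2$ in each coordinate. This proves the bound.

Finally, $k_h(x,w)$ is the average over $j\in J$ of
$$\iint\bar k\bigl(x,(y_1,y_2,w_3,\dots,w_d)\bigr)\,g\Bigl(\frac{y_2-y_1}h-\eta_j\Bigr)\prod_{i=1}^2S\bigl(y_i+h\lambda jx_i\chi(y_i),w_i\bigr)\,dy_1\,dy_2 .$$
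The integrand is bounded and is continuous in $(x,w)$, so $k_h$ is continuous. □

### 2.4 The $m$-fold iterate

To lock an iterate we perturb at $m$ scales. The $r$th step of the chain will read its input at scale $h_{r-1}$ and pass the phase on at a much finer scale $h_r$.

**Proposition 2.6.** *Let $k$ be a continuous kernel density with a monotone rule $\phi$. Let $Q_0\subset\mathcal X$ be a box with nonempty interior, and let $m\ge1$, $\varepsilon>0$, $0<\delta<1$. Then there are a cube $Q\subset Q_0$ and a monotone rule $\phi'$, with continuous kernel density $k'$, such that $\|k'-k\|\le\varepsilon$ and the $m$-fold iterate of $\phi'$ is $\delta$-locked on $Q$.*

*Proof. Step 1: flattening.* Put $\sigma=\delta/(4m\|k\|)$. Divide $[0,1]$ into $n$ equal intervals, and let $F_1,\dots,F_n$ be their concentric closed subintervals of length $\ell=(1-\sigma)/n$. Choose a continuous increasing $\kappa:[0,1]\to[0,1]$ that is constant on each $F_l$ and moves points by at most $1/n$. Let it act coordinatewise on $\mathcal X$.

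The monotone rule $\phi^0(x,U)=\phi(\kappa x,U)$ has density $k(\kappa x,y)$. Take $n$ so large that this density is within $\varepsilon/2$ of $k$, and that $Q_0$ contains a cube $Q=a+[0,\ell]^d$ whose sides are among the $F_l$.

Trim a length $4\mu$ from both ends of every $F_l$, and call the union of the remaining closed intervals $H$. Choose $\mu>0$ so that $H$ has measure at least $1-2\sigma$. Take a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ within distance $\mu$ of $H$ and vanishes beyond distance $2\mu$.

*Step 2: frequencies.* Choose $\varepsilon'>0$ with $((1+2\varepsilon')^m-1)\|k\|\le\varepsilon/2$. Set $q_m=1$. For $r=m,m-1,\dots,1$, obtain $(J_r,\eta^r,g_r)$ from Lemma 2.4 with parameters
$$\rho_r=\frac{\delta}{21mq_r},\qquad\varepsilon',\qquad p=q_r!\,,$$
and then set $q_{r-1}=q_r\max J_r$.

An element of $J_r$ has no prime factor at most $q_r$, whereas $j_{r+1}\cdots j_m\le q_r$ when each $j_l\in J_l$. It follows that
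$$\text{the product }j_1\cdots j_m\text{ determines }(j_1,\dots,j_m)\in J_1\times\dots\times J_m. \tag{2.4}$$

*Step 3: scales.* Set $h_0=\ell$. Starting from $\phi^0$, apply the perturbation at levels $r=1,\dots,m$ in turn, with fresh randomness and with data $(J_r,\eta^r,g_r)$, $\chi$, $\lambda=1/h_{r-1}$ and $h=h_r$. Choose $h_r\le\rho_r$ so small that Lemma 2.5 applies and
$$\Bigl(2+\frac{\max J_r}{h_{r-1}}\Bigr)h_r\le\frac1m\min\{\mu,\rho_1h_1,\dots,\rho_{r-1}h_{r-1}\}. \tag{2.5}$$
The resulting monotone rule $\phi'$ has a continuous density $k'$ with $\|k'-k\|\le\varepsilon$. It has the form
$$\phi'_i(x)=\Gamma_i\bigl(\phi^0_i(x,U),x_i,V\bigr),$$
where $V$ collects the new randomness, and $\Gamma_i(y,x_i,V)=y$ for $i\ge3$. By (2.5), every intermediate value in the computation of $\Gamma_i(y,x_i,V)$ lies within $\mu$ of $y$. This has two consequences.

(i) *The value $\kappa(\Gamma_i(y,x_i,V))$ does not depend on $x_i$.* If $y$ is farther than $3\mu$ from $H$, no drift acts, so $x_i$ is never used. Otherwise $[y-\mu,y+\mu]$ lies in a single $F_l$.

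(ii) *If $\phi^0_1(x),\phi^0_2(x)\in H$, then the variables $\theta_r,\mathbf j_r$ of each level $r$ satisfy*
$$\Bigl\langle\frac{\phi'_1(x)}{h_r}-\theta_r-\mathbf j_r\frac{x_1}{h_{r-1}}\Bigr\rangle\le3\rho_r,\qquad\Bigl\langle\frac{\phi'_2(x)}{h_r}-\theta_r-\eta^r_{\mathbf j_r}-\mathbf j_r\frac{x_2}{h_{r-1}}\Bigr\rangle\le3\rho_r .$$
Indeed, (2.3) applies at level $r$, and by (2.5) the later levels move each coordinate by at most $\rho_rh_r$ in total.

*Step 4: iteration.* Take independent copies $(U_r,V_r)$ of $(U,V)$. For $x\in Q$ put $X_0(x)=x$ and
$$Y_r=\phi^0(X_{r-1}(x),U_r),\qquad X_{r,i}(x)=\Gamma_i(Y_{r,i},X_{r-1,i}(x),V_r).$$
The map $\kappa X_0$ is constant on $Q$. If $\kappa X_{r-1}$ is constant on $Q$, then so is $Y_r$, and by (i) so is $\kappa X_r$. Hence no $Y_r$ depends on $x\in Q$, and $X_{r,i}(x)$ depends on $x$ only through $x_i$. This is (L1) for the iterate $X_m$.

Each $Y_r$ has a density bounded by $\|k\|$. With probability at least $1-4m\sigma\|k\|=1-\delta$, therefore, all $Y_{r,1}$ and $Y_{r,2}$ lie in $H$. On this event apply (ii) at level $r$ to the $r$th step, taking $\theta_r$ and $\mathbf j_r$ from $V_r$. With $u_r=X_{r,1}(x(s,t))/h_r$ and $v_r=X_{r,2}(x(s,t))/h_r$, we get
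$$\langle u_r-\theta_r-\mathbf j_ru_{r-1}\rangle\le3\rho_r,\qquad\langle v_r-\theta_r-\eta^r_{\mathbf j_r}-\mathbf j_rv_{r-1}\rangle\le3\rho_r,$$
where $u_0=a_1/\ell+s$ and $v_0=a_2/\ell+t$.

Multiply the expressions in the $r$th pair of brackets by the integer $\mathbf q_r=\mathbf j_{r+1}\cdots\mathbf j_m\le q_r$, and sum over $r$. The sums telescope. Put
$$\mathbf j=\mathbf j_1\cdots\mathbf j_m,\qquad\Theta=\frac{\mathbf ja_1}\ell+\sum_r\mathbf q_r\theta_r,\qquad\eta_{\mathbf j}=\frac{\mathbf j(a_2-a_1)}\ell+\sum_r\mathbf q_r\eta^r_{\mathbf j_r}.$$
By (2.4), $\eta_{\mathbf j}$ is a deterministic function of $\mathbf j$. For all $s,t$ we obtain
$$\langle u_m-\Theta-\mathbf js\rangle\le\delta/7,\qquad\langle v_m-\Theta-\eta_{\mathbf j}-\mathbf jt\rangle\le\delta/7 .$$
This gives (L2) with $h=h_m$. □

## 3 Coalescence for absolutely continuous kernels

### 3.1 Proof of Theorem 1.1

By Lemma 2.1, $\mathcal R(\pi)$ is closed in $C(\mathcal X\times\mathcal X)$, so Baire's theorem applies to it. Its positive members form an open set. They are dense, because $(1-p)k(x,y)+p\pi(y)$ belongs to $\mathcal R(\pi)$ whenever $k$ does and $0<p<1$.

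Fix $m\ge1$, a coordinate $i$, and points $a\ll b$ of $D$. Define
$$c(k)=\sup\{P(\psi_i(a)=\psi_i(b)):\psi\text{ is a monotone rule for }K^m\}.$$
Uniform convergence of densities implies uniform convergence of their $m$-step densities. Hence $c$ is upper semicontinuous by Lemma 2.1 and (2.1), and each set $\{c<1/N\}$ is open.

To prove that these sets are dense, relabel the coordinates so that $i=1$. Let $k\in\mathcal R(\pi)$, $0<\delta<1/2$, $0<p\le\delta/m$, and $\varepsilon=p\min\pi$. Take $\phi'$, $k'$ and $Q$ from Proposition 2.6 with $Q_0=\{x:a\le x\le b\}$.

The kernel $k'$ need not preserve $\pi$, so we correct it. The density $\pi'(y)=\int\pi(x)k'(x,y)\,dx$ is within $\varepsilon$ of $\pi$. Hence the continuous function $\nu=\pi-(1-p)\pi'$ is nonnegative, and its integral is $p$. Put
$$k''(x,y)=(1-p)k'(x,y)+\nu(y).$$
This kernel preserves $\pi$. It has a monotone rule $\phi''$: with probability $1-p$ use $\phi'$, and otherwise send every state to one point drawn from $\nu/p$. Thus $k''\in\mathcal R(\pi)$, and
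$$\|k''-k\|\le2\varepsilon+p(\|k\|+\|\pi\|),$$
which tends to zero with $p$.

The $m$-fold iterate of $\phi''$ agrees with that of $\phi'$ outside an event of probability at most $mp\le\delta$. On that event it is constant, so (L1) still holds. It is therefore $2\delta$-locked on $Q$. If $\psi_1(a)=\psi_1(b)$, then $\psi_1$ is constant on $Q$. Proposition 2.2, applied to the $m$-step kernel, gives $c(k'')\le8\delta$. This proves density.

Let $\mathcal G$ be the intersection of the set of positive densities with the countably many sets $\{c<1/N\}$, as $m,i,a,b,N$ vary. It is a dense $G_\delta$. If $k\in\mathcal G$ and $\psi$ is a monotone rule for $K^m$, then almost surely $\psi(a)\ll\psi(b)$ for all $a\ll b$ in $D$. Whenever $x\ll y$, some such pair satisfies $x\le a\ll b\le y$. The theorem follows. □

### 3.2 Gamma coupling and the regularity conditions

*Proof of Corollary 1.2.* (a) Each composition examined by CFTP is a monotone rule for a power of $K$, and $\hat0\ll\hat1$.

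(b) Suppose that a version $M=M_{x,y}$ of (1.1) satisfies (R3). For $C_n=[0,1/n)^d$, monotonicity gives
$$K(y,C_n)=\int_{C_n}M(x',C_n)\,k(x,x')\,dx'.$$
As in [8, (2.8)], it follows that $M(\hat0,\{\hat0\})=\gamma$, where $\gamma=k(y,\hat0)/k(x,\hat0)>0$.

Since $\phi_1(y)>\phi_1(x)$ almost surely, for each $n$ there are $\tau>0$ and a set $A\subset C_n$ of positive measure on which
$$M(x',\{y':y'_1\ge x'_1+\tau\})\ge1-\gamma/2 .$$
Choose $r\in(0,1/n]$ so that $A'=A\cap\{r-\tau<x'_1<r\}$ has positive measure, and put $G_n=[0,r)\times[0,1/n)^{d-1}$. Then $A'\subset G_n$, and $M(x',G_n)\le\gamma/2$ on $A'$. This contradicts (R3).

(c) The gamma coupling of [8, Section 3.2] leaves the common mass $k(x,\cdot)\wedge k(y,\cdot)$ in place and moves the rest of $K(x,\cdot)$ upward. By [8, Proposition 3.2] it satisfies (R3) under (R2), provided that the upward moves are jointly measurable.

Two probability kernels from a Polish space to $\mathcal X$ that are stochastically ordered at every point have a measurable family of ordered couplings [7, Theorem 3.3]. Apply this to the two normalized remainders, indexed by the pairs $x\le y$ for which they are nonzero, and disintegrate. This gives the required measurability, and [8, Theorem 1.2] applies. The last assertion holds because $\mathcal G$ contains densities arbitrarily close to $k(x,y)=\pi(y)$. □

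**Remark 3.1.** (a) For $k\in\mathcal G$, positivity gives a decomposition $K(x,\cdot)=p\pi+(1-p)R(x,\cdot)$ with $0<p<1$. So the multigamma coupler exists and coalesces, and non-monotone CFTP remains possible. The residual kernel $R$ is stochastically monotone, but by Theorem 1.1 it has no monotone rule. This is where the repair of [8] breaks down.

(b) The obstruction is visible on finite grids. Fix $k\in\mathcal G$, and let $K_n$ be the chain obtained by rounding each step to the nearest point of $2^{-n}\mathbb Z^d$. These chains have monotone rules, and their mixing times are bounded because $\min k>0$. For each fixed $m$, their $m$-step laws converge weakly to those of $K$. By Lemma 2.1, (2.1) and Theorem 1.1, the largest coalescence probability of a monotone rule for $K_n^m$ tends to zero. Propp and Wilson [11] bound the coalescence time in terms of the mixing time and the height of the poset. No choice of monotone rule removes the dependence on the height.

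(c) We do not claim that the kernels in $\mathcal G$ can be taken smooth or reversible. Section 1.2 shows that, for the matrix order, analyticity does not restore coalescence.

### 3.3 The one-dimensional case

On the line, Wilson's layering idea [13] extends from shift families to all stochastically monotone kernels with continuous densities.

**Proposition 3.2.** *Let $K$ be a stochastically monotone kernel on $[0,1]$ with a continuous density $k$. Then $K$ has a monotone rule $\phi$ such that, for all $x\le y$,*
$$P(\phi(x)=\phi(y)\in dw)=\min_{x\le z\le y}k(z,w)\,dw. \tag{3.1}$$
*For every monotone rule for $K$, the left side is at most the right side.*

*Proof.* For any monotone rule, the measure on the left is at most $K(z,\cdot)$ for each $z\in[x,y]$. Taking a countable dense set of $z$ proves the last assertion. It remains to find a rule for which the total masses in (3.1) agree.

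Fix $n$, and write $k_i=k(i2^{-n},\cdot)$ for $0\le i\le 2^n$. Choose $(W_0,V_0)$ uniformly under the graph of $k_0$. If $V_i\le k_{i+1}(W_i)$, set $(W_{i+1},V_{i+1})=(W_i,V_i)$. Otherwise draw $W_{i+1}\ge W_i$ from an upward kernel carrying $(k_i-k_{i+1})^+$ to $(k_{i+1}-k_i)^+$. Such a kernel exists because these two measures have equal mass and are stochastically ordered. Then draw $V_{i+1}$ uniformly between $k_i(W_{i+1})$ and $k_{i+1}(W_{i+1})$.

By induction $(W_i,V_i)$ is uniform under the graph of $k_i$. Hence for $i\le j$,
$$P(W_i=W_j)\ge\int\min_{i\le l\le j}k_l(w)\,dw .$$
Apply Lemma 2.1 and (2.1) to $\phi^n(x)=W_{\lfloor2^nx\rfloor}$. The limit rule satisfies
$$P(\phi(x)=\phi(y))\ge\int\min_{x\le z\le y}k(z,w)\,dw$$
for dyadic $x\le y$. For general $x\le y$, enclose $[x,y]$ in intervals with dyadic endpoints decreasing to it, and use the continuity of $k$. □

If $k>0$, this rule coalesces in one step with the full multigamma probability $\int\min_zk(z,w)\,dw$. Its upward kernel (1.1) has, for almost every $x'$, an atom at $x'$ of mass
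$$\min_{x\le z\le y}k(z,x')\big/k(x,x').$$
Since $k(\cdot,0)$ is decreasing, this mass tends to $k(y,0)/k(x,0)$ as $x'\to0$. That is the value of $M_{x,y}(0,\{0\})$ required by condition (R4) of [8, Section 3.3], under which Fill's algorithm is exact.
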